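# Stochastic Approximation Monte Carlo With Infinitely Many Subregions: The Exact Condition on the Gains and a Nearly Root-*t* Rate

Claude

*Autonomous unpublished manuscript*

Stochastic approximation Monte Carlo (SAMC) learns the masses of the subregions in a partition of the sample space. Liang, Liu, and Carroll proved its convergence for a finite partition of a compact space, with the weights confined to a compact set. We determine which gain sequences remain valid when all three restrictions are removed, assuming that the ordinary Metropolis–Hastings chain has a spectral gap. A nonincreasing, square-summable gain sequence with divergent sum makes SAMC converge in every such problem if and only if its partial sums are O(log *t*). Thus the gains *t*₀/*t* are always valid, whereas *t*^(−ζ), 1/2 < ζ < 1, can fail almost surely even for a uniform target on an interval. For the valid gains and infinitely many nonempty subregions, importance-weighted averages of bounded functions have almost sure error at most *t*^(−1/2+o(1)), although the weights may settle only at a logarithmic rate. The original theorem is recovered as a special case.

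KEY WORDS: Countable partition; Gain sequence; Importance sampling; Spectral gap; Stochastic approximation; Wang–Landau algorithm.

## 1. INTRODUCTION

Let ψ be a nonnegative integrable function on a sample space 𝒳, and consider the probability distribution

$$\mu(dx)=c\,\psi(x)\,dx. \tag{1}$$

When ψ has well-separated modes, the Metropolis–Hastings (MH) sampler moves between them slowly. The algorithm of Wang and Landau (2001) cuts 𝒳 into subregions and penalizes each one as it is visited. Liang, Liu, and Carroll (2007), henceforth LLC, recast this idea as a stochastic approximation scheme, SAMC. Using the theory of Andrieu, Moulines, and Priouret (2005), they proved that it converges almost surely when the partition is finite and the sample and parameter spaces are compact.

Later work has followed two main lines. The first relaxes the assumptions. Atchadé and Liu (2010) studied the Wang–Landau algorithm on general state spaces. Fort, Jourdain, Kuhn, Lelièvre, and Stoltz (2015), whose theorem is the closest to ours, dispensed with truncation of the weights. They assumed a target density bounded above and below and a symmetric proposal density bounded below. The second line concerns accuracy. It includes the central limit theorems of Song, Wu, and Liang (2014) and Fort et al. (2015), and the mean square bound of Dai and Liu (2020).

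All of these results concern finitely many subregions. An unbounded energy range cut into bands of fixed width gives infinitely many, and so does a model space with no largest model. The mean field of SAMC then usually has no bounded zero, and the sampler can become arbitrarily slow as the weights adapt. General results on infinite-dimensional or nonexpansive stochastic approximation (Blaser and Zhang 2024; Karandikar and Rao 2024) presuppose a zero and do not apply.

We show that the classical conditions on the gains are no longer sufficient in this setting, and we find the exact replacement. For problems in which the ordinary MH chain has a spectral gap, convergence is guaranteed precisely when the cumulative gain grows at most logarithmically. For such gains we also obtain a nearly root-*t* rate for weighted averages. The main tool is an exponential inequality for the adaptive chain that remains valid for infinitely many subregions.

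Section 2 describes the algorithm and the convergence result. Section 3 gives two examples, Section 4 treats importance sampling and model selection, and Section 5 discusses limitations. Formal statements and proofs are in the Appendix.

## 2. SAMC WITH A COUNTABLE PARTITION

Let $\{E_i:i\in I\}$ be a finite or countable measurable partition of 𝒳. Let $J(x)$ be the index of the subregion containing $x$, and put $g_i=\int_{E_i}\psi(x)dx$. A subregion is *empty* if $g_i=0$. Write $I_+=\{i:g_i>0\}$ and $m_+=|I_+|\le\infty$. The desired sampling distribution π satisfies $\pi_i>0$ and $\sum_i\pi_i=1$. Set

$$d=m_+^{-1}\sum_{i\notin I_+}\pi_i,\qquad\text{with } d=0\text{ if }m_+=\infty .$$

For bounded $\theta\in\mathbb R^I$, write $\theta(x)=\theta_{J(x)}$, and let $p_\theta$ be the distribution proportional to $e^{-\theta(x)}\mu(dx)$. Let $Q$ be a proposal kernel with Hastings ratio $r(x,y)$ for μ. Dimension-changing proposals are allowed (Green 1995; Tierney 1998). The MH kernel $P_\theta$ accepts a proposal with probability

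$$\alpha_\theta(x,y)=\min\{1,\ r(x,y)e^{\theta(x)-\theta(y)}\} \tag{2}$$

and is reversible with respect to $p_\theta$. The gains satisfy

$$1\ge\gamma_1\ge\gamma_2\ge\cdots,\qquad \Gamma_t:=\sum_{s\le t}\gamma_s\to\infty,\qquad\sum_t\gamma_t^2<\infty. \tag{3}$$

*The SAMC algorithm.* Start from a bounded vector $\theta_0$ and a point $x_0$, and repeat:

1. Draw $x_{t+1}$ from $P_{\theta_t}(x_t,\cdot)$.
2. Put $\theta_{t+1}=\theta_t+\gamma_{t+1}(\mathbf e_{J(x_{t+1})}-\pi)$, where $\mathbf e_i$ is the $i$th unit vector.

*Remark.* With $L_t=\sum_{s\le t}\gamma_s\mathbf e_{J(x_s)}$, we have $\theta_t=\theta_0+L_t-\Gamma_t\pi$. Only the visited subregions therefore require storage. LLC keep $\theta_t$ in a compact set by adding constant vectors, which changes neither the chain nor the differences $\theta_{ti}-\theta_{tj}$.

Let $\mathcal E_\theta(h)=p_\theta(h\,(h-P_\theta h))$. Let $\lambda(\theta)$ be the largest number in $[0,1]$ such that $\mathcal E_\theta(h)\ge\lambda(\theta)\mathrm{Var}_\theta(h)$ for all $h\in L^2(\mu)$, where $\mathrm{Var}_\theta$ is the variance under $p_\theta$. Our only mixing assumption is that the ordinary MH chain has a spectral gap:

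$$\lambda(0)>0. \tag{4}$$

We say that SAMC *converges* if, almost surely,

$$\theta_{ti}-\theta_{tj}\to\log\frac{g_i}{\pi_i+d}-\log\frac{g_j}{\pi_j+d}\qquad\text{for all }i,j\in I_+. \tag{5}$$

Suppose that the law of $x_0$ is absolutely continuous with respect to μ. Theorems A.1 and A.2 show that a gain sequence satisfying (3) yields convergence in every problem satisfying (4) if and only if

$$\Gamma_t=O(\log t). \tag{6}$$

This has three consequences for implementation.

- *The gains.* The choice $\gamma_t=t_0/\max(t_0,t)$ satisfies (6) for every $t_0$. Slower decay remains valid when $m_+<\infty$.
- *The desired distribution.* Under (6), no relation between π and $g$ is needed. If their tails are related, some slower gains are also valid. For example, when $g_i\asymp i^{-\beta}$ and $\pi_i\asymp i^{-\beta'}$, we may take $\gamma_t=t^{-\zeta}$ with $(2+8K)/(3+8K)<\zeta<1$, where $K=|\beta-\beta'|/\beta'$.
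- *Empty subregions.* In all these cases the sampling frequency of a nonempty $E_i$ tends to $\pi_i+d$. When $m_+=\infty$, the share assigned to empty subregions escapes to infinity, and the limiting frequencies may sum to less than 1.

## 3. TWO EXAMPLES

*Example 1.* Let $\psi(x)=e^{-|x|}$ on ℝ, with a Gaussian random-walk proposal. This chain is geometrically ergodic (Mengersen and Tweedie 1996), so (4) holds. Take $E_i=\{i-1\le|x|<i\}$, $\pi_i=1/\{i(i+1)\}$, $\theta_0=0$, and $\gamma_t=t_0/\max(t_0,t)$. Then SAMC converges, although the limiting distribution has polynomial tails.

The convergence is necessarily slow. Because $\|\theta_t\|_\infty\le\Gamma_t$, we have $p_{\theta_t}(E_i)\le(e-1)e^{2\Gamma_t-i}$. Taking $i=\lceil3\Gamma_t\rceil$ gives $\sup_i|p_{\theta_t}(E_i)-\pi_i|\ge1/(10\Gamma_t^2)$ for large $t$. This bound is of order $(\log t)^{-2}$.

*Example 2.* Let $\psi=1$ on an interval, with independent uniform proposals. The following heuristic explains (6), and Section A.4 makes it rigorous.

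A very short subregion $E_i$ is first proposed at a time $t\approx1/g_i$. By then its weight has fallen to $-\pi_i\Gamma_t$, so the chain leaves it with probability about $e^{-\pi_i\Gamma_t}$ per step. Under (6), the holding time is $t^{o(1)}$, because $\pi_i\to0$. If (6) fails, the holding time can be so long that the other weights drift arbitrarily far apart.

## 4. USE IN IMPORTANCE SAMPLING AND MODEL SELECTION

Example 1 shows that the weights may settle slowly. Integrals can nevertheless be estimated accurately by the dynamically weighted estimator studied by Liang (2009),

$$\hat\mu_T(f)=\frac{\sum_{t<T}e^{\theta_t(x_{t+1})}f(x_{t+1})}{\sum_{t<T}e^{\theta_t(x_{t+1})}}. \tag{7}$$

Under (3), (4), and (6), and when $d=0$, Theorem A.3 shows that its error is almost surely at most $T^{-1/2+o(1)}$ for each bounded $f$. The exponent 1/2 is that of independent sampling.

In model selection, $E_i$ is the parameter space of the $i$th model and $P_0$ is a reversible-jump sampler. If this sampler has a spectral gap, the list of models need not be truncated. Taking $f=1_{E_i}$ in (7) estimates each posterior model probability, and hence each Bayes factor, at the same rate.

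## 5. DISCUSSION

Condition (6) is exact as a guarantee over all problems with a spectral gap. A particular problem may tolerate slower gains, and we do not claim that the range of exponents in Section 2 is the best possible. We have not determined how far (4) can be weakened for infinite partitions. We also do not know when the factor $T^{o(1)}$ in the error of (7) can be replaced by a central limit theorem.

## APPENDIX: THEORETICAL RESULTS

Section A.1 states the theorems, and Section A.2 records the earlier results and ideas that we use. Sections A.3–A.5 contain the proofs.

### A.1 Convergence Theorems

In Theorems A.1 and A.3 we assume (3) and (4), that $\theta_0$ is bounded, and that the law of $x_0$ is absolutely continuous with respect to μ.

**Theorem A.1.** *Suppose that one of the following holds:*

*(i) $\Gamma_t=O(\log t)$.*

*(ii) $m_+<\infty$.*

*(iii) There are constants $K,C\ge0$ such that, for every $\varepsilon\in(0,1]$, some $v$ satisfies $\|v\|_\infty\le K\log(1/\varepsilon)+C$ and $\sup_{i\in I_+}|p_v(E_i)-\pi_i-d|\le\varepsilon$. Moreover, $\gamma_t=O(t^{-\zeta})$ with $(2+8K)/(3+8K)<\zeta<1$.*

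*Then, almost surely, (5) holds and $T^{-1}\#\{t\le T:x_t\in E_i\}\to\pi_i+d$ for every $i\in I_+$.*

**Theorem A.2.** *Let the gains satisfy (3) and $\limsup_t\Gamma_t/\log t=\infty$. Let π be any positive probability vector on $\{1,2,\dots\}$. There is a partition of a compact interval into nonempty subregions with the following property. For $\psi=1$, independent uniform proposals, $\theta_0=0$, and $x_0$ uniform on $E_1$, almost surely*

$$\sup_t|\theta_{tj}-\theta_{tk}|=\infty\qquad\text{whenever }\pi_j\ne\pi_k .$$

**Theorem A.3.** *If $\Gamma_t=O(\log t)$ and $d=0$, then for each bounded measurable $f$, almost surely,* $|\hat\mu_T(f)-\mu(f)|\le T^{-1/2+o(1)}$.

*Remark 1.* For the power laws of Section 2, choose $v$ so that $p_v(E_i)$ equals $\pi_i$ for $i\le N$ and is proportional to $g_i$ for $i>N$. The error is $O(N^{-\beta'})$, and we may take $\|v\|_\infty\le|\beta-\beta'|\log N+O(1)$. This verifies (iii).

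*Remark 2.* If $Q$ has a density, Theorems A.1 and A.3 hold from every $x_0$ with $\psi(x_0)>0$ at which the acceptance probability is positive. Until the first acceptance, each $\theta_t(x_0)-\theta_t(y)$ is nondecreasing, so an acceptance occurs almost surely. Given its time and subregion, the weights are deterministic and the state has an absolutely continuous law. We apply the theorems from that time on. Conditioning in the same way allows finitely many gains to exceed 1.

In the setting of LLC the whole space is a small set, so (4) holds. With finitely many subregions, all nonempty, $\sum_i\theta_{ti}$ is constant, and (5) gives convergence of $\theta_t$ itself. Case (ii) therefore contains their theorem.

### A.2 Earlier Results and Ideas

A reversible, φ-irreducible, geometrically ergodic chain has an $L^2$ spectral gap (Roberts and Rosenthal 1997). We use this only to verify (4) in examples. The proofs use the Azuma–Hoeffding inequality and Hardy's inequality, $\sum_t(\Gamma_t/t)^2\le4\sum_t\gamma_t^2$.

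Several ideas come from earlier work. The convex objective in Lemma A.1 is adapted from Dai and Liu (2020), who also use an exponential Lyapunov function, with sign opposite to ours. The use of approximate fixed points of a nonexpansive map is classical (Pazy 1971). Bounding exponential moments through a tilted reversible kernel follows Lezaud (1998) and León and Perron (2004). Treating position and bias jointly, with an explicit reference measure, is suggested by work on self-repelling diffusions (Benaïm and Gauthier 2017). Averaging over a perturbed parameter and applying Jensen's inequality is familiar from PAC-Bayesian analysis (Catoni 2007).

### A.3 Proof of Theorem A.1

*Reductions.* It suffices to treat $x_0\sim p_{\theta_0}$, because this law is equivalent to μ. Moves into empty subregions are almost surely rejected, so we discard those subregions. We replace $\pi_i$ by $\pi_i+d$, which subtracts $d\Gamma_t$ from every weight. From now on $I=I_+$ and $\sum_i\pi_i\le1$, with equality if $I$ is finite.

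Let $S(\theta)=(p_\theta(E_i))_{i\in I}$, and define the deterministic recursion

$$\vartheta_0=\theta_0,\qquad\vartheta_{t+1}=\vartheta_t+\gamma_{t+1}\{S(\vartheta_t)-\pi\}.$$

Put $\nu_t=p_{\vartheta_t}$ and $\lambda_T=\min_{t\le T}\lambda(\vartheta_t)$. We study

$$u_t=\theta_t-\vartheta_t=L_t-A_t,\qquad A_t=\sum_{s\le t}\gamma_sS(\vartheta_{s-1}).$$

The increments of $\theta_t$, $\vartheta_t$, and $u_t$ at step $t$ have sup norm at most $\gamma_t$. Also, $\|u_t-u_{t-1}\|_2^2\le2\gamma_t^2$, $\sum_iu_{ti}=0$, and $\sum_iu_{ti}^+\le\Gamma_t$.

The derivative of $p_\theta(f)$ in the direction $v$ is $-\mathrm{Cov}_\theta(f,v)$. Hence

$$|p_{\theta+v}(f)-p_\theta(f)|\le\|f\|_\infty\|v\|_\infty. \tag{A.1}$$

By (2), $\mathcal E_\theta(h)$ is the integral of $\{h(x)-h(y)\}^2/2$ against

$$\mu(dx)Q(x,dy)\min\{e^{-\theta(x)},r(x,y)e^{-\theta(y)}\}/\mu(e^{-\theta}).$$

Comparing these measures, and then the variances, gives

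$$\mathcal E_{\theta+v}(h)\ge\frac{e^{-\sup v}}{p_\theta(e^{-v})}\mathcal E_\theta(h),\qquad\lambda(\theta+v)\ge e^{\inf v-\sup v}\lambda(\theta). \tag{A.2}$$

**Lemma A.1.**
*(a) For bounded $v$, $\|\vartheta_t-v\|_\infty\le\|\theta_0-v\|_\infty+\Gamma_t\|S(v)-\pi\|_\infty$.*

*(b) $\|\vartheta_t\|_\infty=o(\Gamma_t)$, and $\vartheta_t$ is bounded if $I$ is finite.*

*(c) $\|S(\vartheta_t)-\pi\|_2\to0$.*

*Proof.* The derivative of $S$ is $-H$, where $H=\mathrm{diag}(S)-SS^\top$. For $\gamma\le1$, the matrix $\mathrm{Id}-\gamma H$ is symmetric, has nonnegative entries, and has unit row sums. It therefore has norm at most 1 on $\ell^\infty$ and $\ell^2$. Thus $\theta\mapsto\theta+\gamma\{S(\theta)-\pi\}$ is nonexpansive in the sup norm. It moves $v$ by $\gamma\|S(v)-\pi\|_\infty$, and (a) follows by induction.

If $I$ is finite, then $v_i=\log(g_i/\pi_i)$ solves $S(v)=\pi$. Otherwise let $I=\{1,2,\dots\}$, and put $q_i=\pi_i+(1-\sum_{j\le N}\pi_j)/N$ for $i\le N$ and $q_i=0$ for $i>N$. Take $v_i=\log(g_i/q_i)$ for $i\le N$ and $v_i=M$ for $i>N$. Then $S(v)\to q$ as $M\to\infty$, and $\|q-\pi\|_\infty\to0$ as $N\to\infty$. Hence $\inf_v\|S(v)-\pi\|_\infty=0$, and (a) gives (b).

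Let $\rho_t=S(\vartheta_t)-\pi$. Then $\rho_{t+1}=(\mathrm{Id}-\gamma_{t+1}\bar H)\rho_t$, where $\bar H$ averages $H$ along a segment. So $\|\rho_t\|_2$ is nonincreasing. The function $\Phi(\theta)=\log\mu(e^{-\theta})+\sum_i\pi_i\theta_i$ has gradient $\pi-S$ and Hessian $H\le\mathrm{Id}$, whence

$$\Phi(\vartheta_{t+1})\le\Phi(\vartheta_t)-\gamma_{t+1}\|\rho_t\|_2^2/2 .$$

Because $|\Phi(\theta)|\le2\|\theta\|_\infty$, summation gives $\Gamma_t\|\rho_t\|_2^2\le4(\|\theta_0\|_\infty+\|\vartheta_t\|_\infty)=o(\Gamma_t)$. ∎

*An exponential inequality.* For an integer $a\ge1$, let $\mathcal V_a=[-e^a,a]^I$ and $\delta_a=\exp(-a-e^a)$. Consider a family of measurable functions $V_t(v,x)$, with $0\le t<T$ and $v\in\mathcal V_a$. Call it *$c$-regular* if $|V_t|\le c$, $|V_t-V_{t-1}|\le c\gamma_t$, and

$$|V_t(v',x)-V_t(v,x)|\le c\sum_i\kappa_i|v_i'-v_i|\qquad\text{for all }v'\in\mathcal V_a .$$

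Here κ is a probability vector that may depend measurably on $(t,v,x)$, but not on $v'$. Call the family *admissible* if, for all $t$, $v$, and $h\in L^2(\mu)$,

$$p_{\vartheta_t+v}\big(V_t(v,\cdot)h^2\big)\le\mathcal E_{\vartheta_t+v}(h).$$

Finally, put

$$B_T=\Gamma_T+\min\{m_+\log^2T,\ (T\Gamma_T\log T)^{1/2}\}.$$

**Lemma A.2.** *For each $T$, fix at most $T$ admissible 1-regular families, each with its own $a$. There is an absolute constant $C_0$ such that, almost surely, for all large $T$, each of these families satisfies*

$$\sum_{t=s}^{n-1}V_t(u_t,x_{t+1})\le C_0B_T$$

*whenever $0\le s<n\le T$ and $u_0,\dots,u_{n-1}\in\mathcal V_a$.*

*Proof.* Fix $T\ge3$, a family, and $s<n$. Let $b>0$, let $k=1+\log T$, and let $I_0\subset I$ be finite. Vectors in $\mathbb R^{I_0}$ are extended by zero to $I$. Let ξ have the product density

$$w(z)=\prod_{i\in I_0}\frac kb\Big(1+\frac{z_i}b\Big)^{-k-1}1\{z_i\ge0\}.$$

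Since $P(\xi_i>y)=(1+y/b)^{-k}\le(b/y)^k$ for $i\in I_0$,

$$E\xi_i\le b,\qquad E\log^+\frac{\xi_i}{eb}\le\int_{eb}^\infty\Big(\frac by\Big)^k\frac{dy}y\le\frac1T. \tag{A.3}$$

*Step 1: operators.* For $z\in\mathbb R^{I_0}$, let $v_t(z)$ be the coordinatewise projection of $z-A_t$ onto $\mathcal V_a$. Write $p_{t,z}$ and $P_{t,z}$ for the distribution and kernel with parameter $\vartheta_t+v_t(z)$. Let $\mathcal H_t=L^2(p_{t,z}(dx)\,dz)$. Define an operator on $\mathcal H_t$, acting in $x$ for each fixed $z$, by

$$U_t=e^{V/2}(P_{t,z}+eb\,\mathrm{Id})e^{V/2}.$$

Here $V=V_t(v_t(z),\cdot)$ for $t\ge s$, and $V=0$ for $t<s$. For $h=e^{V/2}f$, admissibility gives

$$p_{t,z}(hP_{t,z}h)\le p_{t,z}((1-V)h^2)\le p_{t,z}(e^{-V}h^2)=p_{t,z}(f^2).$$

The operator $e^{V/2}P_{t,z}e^{V/2}$ is self-adjoint and preserves positivity. Its norm is therefore the supremum of its quadratic form over nonnegative unit vectors, which is at most 1. Hence $\|U_t\|\le1+e^2b$.

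Define $Z_t:\mathcal H_{t+1}\to\mathcal H_t$ by

$$Z_tf(x,z)=1\{J(x)\in I_0\}\,f(x,z+\gamma_{t+1}\mathbf e_{J(x)}).$$

The parameters at $(t,z)$ and $(t+1,z+\gamma_{t+1}\mathbf e_i)$ differ by at most $2\gamma_{t+1}$ in sup norm. The corresponding densities differ by a factor of at most $e^{4\gamma_{t+1}}$. Translating $z$ separately on each $E_i$ shows that $\|Z_t\|\le e^{2\gamma_{t+1}}$.

The function $\chi(x,z)=w(z)^{1/2}$ has norm 1 in every $\mathcal H_t$. Therefore

$$\langle\chi,U_0Z_0\cdots U_{n-1}Z_{n-1}\chi\rangle_{\mathcal H_0}\le\exp(e^2bT+2\Gamma_T). \tag{A.4}$$

*Step 2: comparison with SAMC.* Expand the left side of (A.4) as an integral over the initial value $z=\xi$ and over paths $x_0,\dots,x_n$. Mark each step as an acceptance or a rejection, and count the extra mass $eb$ as a rejection. At time $t$ we have $z=\xi+L_t$. The two factors χ contribute $w(\xi)\{w(\xi+L_n)/w(\xi)\}^{1/2}$, so we may regard ξ as having density $w$.

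The integrand is nonnegative. We keep only the paths in

$$\Omega=\{u_t\in\mathcal V_a\text{ and }J(x_{t+1})\in I_0\text{ for all }t<n\}.$$

On these paths, $u_t\le v_t(\xi+L_t)\le u_t+\xi$. We compare each factor with its counterpart under the law of SAMC.

- The ratio of the initial densities is at least $e^{-\xi(x_0)}$.
- For an acceptance, (2) gives a ratio of at least $e^{-\xi(x_{t+1})}$.
- The perturbed acceptance probability $\tilde\alpha$ satisfies $\tilde\alpha\le\min\{1,e^{\xi(x_t)}\alpha\}$, so $\tilde\alpha-\alpha\le\xi(x_t)$. The true and perturbed rejection probabilities thus satisfy $\varrho\le\tilde\varrho+\xi(x_t)$. For a rejection, the ratio is $(\tilde\varrho+eb)/\varrho\ge\min\{1,eb/\xi(x_t)\}$.
- Replacing $v_t(\xi+L_t)$ by $u_t$ in $V_t$ costs at most $\sum_i\kappa_i\xi_i$, where κ depends on the path but not on ξ.
- We have $\{w(\xi+L_n)/w(\xi)\}^{1/2}\ge e^{-\Lambda}$, where $\Lambda=\frac{k+1}2\sum_i\log(1+L_{ni}/b)$.

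Let $\Sigma=\frac12\sum_{t=s}^{n-1}\{V_t(u_t,x_t)+V_t(u_t,x_{t+1})\}$. For each path, apply Jensen's inequality in ξ and use (A.3). The left side of (A.4) is then at least $E[1_\Omega\exp(\Sigma-\Lambda-3bT-1)]$. Letting $I_0$ increase to $I$, we obtain

$$E\big[1\{u_0,\dots,u_{n-1}\in\mathcal V_a\}\,e^{\Sigma-\Lambda}\big]\le\exp(1+11bT+2\Gamma_T). \tag{A.5}$$

*Step 3: the choice of $b$.* If $b=1/T$, then $\Lambda\le6m_+\log^2T$. If $b=(\Gamma_T\log T/T)^{1/2}$, then $\Lambda\le2\Gamma_T(\log T)/b=2bT$. With the better choice, $1+11bT+2\Gamma_T+\Lambda\le CB_T$ for an absolute constant $C$.

Regularity gives $|V_t(u_t,x)-V_{t-1}(u_{t-1},x)|\le2\gamma_t$. So Σ differs from the sum in the lemma by at most $1+\Gamma_T$. Since $B_T\ge\log T$ for large $T$, Markov's inequality bounds the probability of a violation by $T^{-5}$ for a suitable $C_0$. There are at most $T^3$ choices of the family, $s$, and $n$. The Borel–Cantelli lemma completes the proof. ∎

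**Lemma A.3.** *Fix $a$ and $\eta\in(0,1]$, and for each $T$ fix a 1-regular family $f_t$. Almost surely on the event that $u_t\in\mathcal V_a$ for all $t$, for all large $T$ and all $s<n\le T$,*

$$\sum_{t=s}^{n-1}\{f_t(x_{t+1})-p_{\theta_t}(f_t)-\eta\mathrm{Var}_{\theta_t}(f_t)\}\le C_{a,\eta}B_T/\lambda_T,$$

*where $f_t$ stands for $f_t(u_t,\cdot)$.*

*Proof.* Let $p=p_{\vartheta_t+v}$, $\bar f=f_t(v,\cdot)-p(f_t(v,\cdot))$, and $\sigma^2=p(\bar f^2)$. Write $h=c+h_0$ with $p(h_0)=0$. Since $|\bar f|\le2$,

$$p(\bar fh^2)=2c\,p(\bar fh_0)+p(\bar fh_0^2)\le\eta\sigma^2p(h^2)+(3/\eta)\,p(h_0^2).$$

By (A.2), $\lambda(\vartheta_t+v)\ge\delta_a\lambda_T$. Hence $c'\lambda_T(\bar f-\eta\sigma^2)$ is admissible for $0<c'\le\eta\delta_a/3$.

We have $p(\cdot)=\nu_t(e^{-v}\,\cdot)/\nu_t(e^{-v})$, and $e^{-v}$ is bounded above and below on $\mathcal V_a$. Together with (A.1), this shows that $\bar f-\eta\sigma^2$ is regular with a constant depending only on $a$. Take $c'$ small and apply Lemma A.2. ∎

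We now prove the theorem in three steps.

*Summability of the errors.* We claim that

$$\Delta_s:=\sum_{k\ge\lfloor\log_2s\rfloor}\gamma_{2^k}\frac{B_{2^{k+1}}}{\lambda_{2^{k+1}}}\to0\qquad\text{and}\qquad\frac{B_T}{T\lambda_T}\to0. \tag{A.6}$$

By (A.2), $\lambda_T\ge\lambda(0)\exp(-2\max_{t\le T}\|\vartheta_t\|_\infty)$.

In case (i), Lemma A.1(b) gives $\lambda_T\ge T^{-o(1)}$. Also $B_T=O(T^{1/2}\log T)$ and $\gamma_T\le\Gamma_T/T=O(\log T/T)$, so (A.6) holds.

In case (ii), $\lambda_T$ is bounded below, $B_T=O(\Gamma_T+\log^2T)$, and $\gamma_T=O(T^{-1/2})$. Because $\Gamma_t/t$ is nonincreasing and at least $\gamma_t$, Hardy's inequality gives

$$\sum_k\gamma_{2^k}\Gamma_{2^{k+1}}\le2\sum_k2^k(\Gamma_{2^k}/2^k)^2\le4\sum_t(\Gamma_t/t)^2<\infty .$$

Again (A.6) holds.

In case (iii), Lemma A.1(a) with $\varepsilon=1/\Gamma_T$ gives $1/\lambda_T=O(\Gamma_T^{4K})$. Thus $B_T/\lambda_T=O(T^{1-\zeta/2+4K(1-\zeta)}\log T)$. The exponent is less than ζ, which proves (A.6).

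To use (A.6), split a sum at the powers of 2 and apply Lemma A.2 or A.3 with $T=2^{k+1}$ on the $k$th piece. Since the gains are nonincreasing, summation by parts turns a bound $CB_T/\lambda_T$ on partial sums of $y_t$ into

$$\sum_{t=s}^{n-1}\gamma_{t+1}y_t\le C\Delta_s. \tag{A.7}$$

*Stability.* Define

$$W_t=1+\sum_i(e^{u_{ti}}-1-u_{ti})=1+\sum_i(e^{u_{ti}}-1).$$

The second expression gives $W_t\le\exp(\sum_iu_{ti}^+)\le e^{\Gamma_t}$. The first gives $W_t\ge e^{u_{ti}}-u_{ti}\ge\max\{e^{u_{ti}}/2,-u_{ti}\}$. Hence $W_t\le e^a/2$ implies $u_t\in\mathcal V_a$. In that case, using $e^y\le1+y+y^2$ for $|y|\le1$,

$$W_{t+1}-W_t\le\gamma_{t+1}\{e^{u_t(x_{t+1})}-\nu_t(e^{u_t})\}+2e^a\gamma_{t+1}^2. \tag{A.8}$$

The family $V_t(v,x)=\frac12\lambda_Te^{-a}\{e^{v(x)}-\nu_t(e^v)\}$ is 1-regular by (A.1). It is admissible because the Cauchy–Schwarz inequality and (A.2) give

$$\begin{aligned}\nu_t(e^{-v})\,p_{\vartheta_t+v}\big(\{e^v-\nu_t(e^v)\}h^2\big)&=\nu_t(h^2)-\nu_t(e^v)\nu_t(e^{-v}h^2)\\&\le\nu_t(h^2)-\nu_t(h)^2\\&\le e^a\lambda_T^{-1}\nu_t(e^{-v})\,\mathcal E_{\vartheta_t+v}(h).\end{aligned}$$

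Apply Lemma A.2 to these families for $a=1,\dots,T$.

Suppose that $W_t$ is unbounded. Let $n_a$ be the first time that $W_t>e^a/2$, and put $s=n_{a-1}$. Since $W_s\le e^{\Gamma_s}$, we have $s\to\infty$ as $a\to\infty$, and $a\le\Gamma_s+2\le s$ for large $a$. By (A.8), $W_s\le e^{a-1}(1/2+3\gamma_s)\le e^a/4$ for large $a$. Summing (A.8) from $s$ to $n_a-1$ and using (A.7) yields

$$\frac14\le e^{-a}(W_{n_a}-W_s)\le2C_0\Delta_s+2\sum_{t>s}\gamma_t^2 .$$

The right side tends to 0, a contradiction. Therefore, almost surely, there is an $a$ such that $u_t\in\mathcal V_a$ for all $t$.

*Convergence.* Fix $a$ and work on this event. Let $\sigma_t^2=\mathrm{Var}_{\theta_t}(u_t)$. Comparison of densities gives

$$\nu_t(u_t)-p_{\theta_t}(u_t)=\int_0^1\mathrm{Var}_{\vartheta_t+yu_t}(u_t)\,dy\ge\delta_a\sigma_t^2 .$$

Consequently,

$$\|u_{t+1}\|_2^2-\|u_t\|_2^2\le2\gamma_{t+1}\{u_t(x_{t+1})-p_{\theta_t}(u_t)-\tfrac12\delta_a\sigma_t^2\}-\delta_a\gamma_{t+1}\sigma_t^2+2\gamma_{t+1}^2 .$$

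Apply Lemma A.3 with $f_t(v,x)=e^{-a}v(x)$ and $\eta=\delta_a/2$. By (A.7), the partial sums of the first term on the right are bounded above. Hence $\sum_t\gamma_{t+1}\sigma_t^2<\infty$.

By (A.1), $|\sigma_{t+1}^2-\sigma_t^2|\le C_a\gamma_{t+1}$. Whenever $\sigma_t^2\ge2\varepsilon$, it therefore stays above ε while a gain of order $\varepsilon/C_a$ accumulates. This can happen only finitely often, so $\sigma_t\to0$.

The density of $\nu_t$ with respect to $p_{\theta_t}$ is $e^{u_t}/p_{\theta_t}(e^{u_t})$. Thus $\|S(\theta_t)-S(\vartheta_t)\|_1\le\sigma_t/\delta_a\to0$, and Lemma A.1(c) gives $S_i(\theta_t)\to\pi_i$. Now (5) follows from

$$\theta_{ti}-\theta_{tj}=\log\{g_i/S_i(\theta_t)\}-\log\{g_j/S_j(\theta_t)\}.$$

For the sampling frequencies, apply Lemma A.3 to $f=\pm1_{E_i}$, divide by $T$, and use (A.6). Then let $\eta\to0$ along a sequence. ∎

### A.4 Proof of Theorem A.2

*Construction.* We choose lengths $g_i$ and times $N_i$ recursively, starting from $g_1=N_1=1$. The $E_i$ are consecutive intervals of these lengths.

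At stage $i\ge2$, consider an auxiliary SAMC run with uniform proposals on $E_1\cup\dots\cup E_{i-1}$, all later subregions being empty. By Theorem A.1(ii), the differences between its first $i-1$ weights converge. Their sum is $\Gamma_t\sum_{j\ge i}\pi_j\to\infty$. Hence there is a time $t_i$ such that, with probability at least $1-2^{-i}$, these weights are all nonnegative from $t_i$ onward.

Since $\limsup\Gamma_t/\log t=\infty$, we can choose $N_i$ so that

$$n_i:=\min\{t:\Gamma_t\ge\Gamma_{N_i}/4\}\ge\max\{t_i,2^iN_{i-1}\},\qquad h_i:=\pi_i\Gamma_{N_i}/16\ge\log N_i .$$

Set $g_i=1/n_i$. Monotonicity of the gains gives $\Gamma_{2n_i}\le2\Gamma_{n_i}\le\Gamma_{N_i}/2+2$. Also $\Gamma_{N_i}\ge16\log4$. Therefore

$$\Gamma_{N_i}-\Gamma_{2n_i}>h_i, \tag{A.9}$$

and in particular $2n_i<N_i$. We have $g_{i+1}\le g_i/2$, so the total length lies in $[1,2]$. Assign the right endpoint of the whole interval to $E_1$.

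*Discovery of a subregion.* Write $E_{\ge i}=\bigcup_{j\ge i}E_j$, and let $\tau_i$ be the time of the first proposal in $E_{\ge i}$. A proposal falls in $E_{\ge i}$ with probability at most $2/n_i$, and in $E_i$ with probability at least $1/(2n_i)$. Realize the acceptance decisions with independent uniform variables. Each of the following events has summable probabilities, and so occurs for only finitely many $i$.

- The event $\tau_i\le N_{i-1}$ has probability at most $2^{1-i}$.
- The event that $\tau_i>n_i$ and $\theta_{\tau_i-1,j}<0$ for some $j<i$ has probability at most $2^{-i}$. Indeed, given $\tau_i$, the preceding steps have the law of the auxiliary run.
- The event that one of the first $N_i$ acceptance variables is at most $N_i^{-2}$ has probability at most $1/N_i$.

Let $C_i$ be the event that no proposal falls in $E_{\ge i}$ during $(N_{i-1},n_i]$ and some proposal falls in $E_i$ during $(n_i,2n_i]$. These events involve disjoint time intervals, so they are independent. Their probabilities are at least $(1-2/n_i)^{n_i}(1-e^{-1/2})$, which is bounded away from 0. Almost surely, infinitely many of them occur.

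Thus, for infinitely many $i$, we have $n_i<\tau_i\le2n_i$, $\tau_{i+1}>N_i$, and

$$\theta_{\tau_i-1,i}=-\pi_i\Gamma_{\tau_i-1}\le-4h_i,\qquad\theta_{\tau_i-1,j}\ge0\quad(j<i).$$

The proposal at time $\tau_i$ lies in $E_i$ and is accepted.

*The sojourn.* Let $\tau_i'$ be the last $t$ with $\Gamma_t-\Gamma_{\tau_i-1}\le h_i$. By (A.9), $\tau_i'<N_i$. Between $\tau_i-1$ and $\tau_i'$, each weight moves by at most $h_i$. A move from $E_i$ to $E_j$, $j<i$, therefore has acceptance probability at most $e^{-2h_i}\le N_i^{-2}$, and for large $i$ it is rejected. No later subregion is proposed.

So the chain remains in $E_i$ from $\tau_i$ to $\tau_i'$. For $j,k<i$, the difference $\theta_{tj}-\theta_{tk}$ changes during this sojourn by at least $|\pi_j-\pi_k|(h_i-1)$ in absolute value. Since $h_i\to\infty$, the theorem follows. ∎

### A.5 Proof of Theorem A.3

Assume that $\mu(f)=0$ and $|f|\le1$. By Section A.3, it suffices to fix $a$ and work on the event that $u_t\in\mathcal V_a$ for all $t$. Put

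$$\omega=\max_{t\le T}\|\vartheta_t\|_\infty=o(\log T),\qquad n=\lceil2\log T/(\delta_a\lambda_T)\rceil=T^{o(1)}.$$

For $\theta=\vartheta_t+v$ with $t\le T$ and $v\in\mathcal V_a$, define

$$F_\theta=e^{\theta-a-\omega}f,\qquad M_\theta=\tfrac12(\mathrm{Id}+P_\theta),\qquad G_\theta=M_\theta^nF_\theta,\qquad\phi_\theta=\tfrac12\sum_{k<n}M_\theta^kF_\theta .$$

Then $|F_\theta|\le1$, $p_\theta(F_\theta)=0$, and

$$F_\theta=\phi_\theta-P_\theta\phi_\theta+G_\theta. \tag{A.10}$$

On functions of mean zero, the spectrum of $M_\theta$ lies in $[0,1-\delta_a\lambda_T/2]$. Hence $p_\theta(G_\theta^2)\le T^{-2}$.

*Regularity.* Let primes denote evaluation at a second such parameter $\theta'$. Then

$$M'^kF'-M^kF=\sum_{j<k}M^j(M'-M)M'^{\,k-1-j}F'+M^k(F'-F).$$

By (2), $|\alpha'-\alpha|(x,y)\le|\theta'-\theta|(x)+|\theta'-\theta|(y)$. Also $|F'-F|\le|\theta'-\theta|$. The displayed difference at $x$ is therefore bounded by the integral of $|\theta'-\theta|$ against a measure that depends only on $(\theta,x)$ and has mass at most $2k+1$. Thus the family $M_\theta^kF_\theta$ is $(2k+1)$-regular.

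*The remainder.* Apply Lemma A.3 to $|G_\theta|/(2n+1)$ with $\eta=1$. This gives

$$\sum_{t<T}|G_{\theta_t}(x_{t+1})|\le2+C_{a,1}(2n+1)B_T/\lambda_T\le T^{1/2+o(1)}.$$

*The main term.* Write

$$\begin{aligned}\sum_{t<T}(\phi_{\theta_t}-P_{\theta_t}\phi_{\theta_t})(x_{t+1})={}&\sum_{t<T}\{\phi_{\theta_t}(x_{t+1})-P_{\theta_t}\phi_{\theta_t}(x_t)\}\\&+\sum_{t<T}\{P_{\theta_t}\phi_{\theta_t}(x_t)-P_{\theta_t}\phi_{\theta_t}(x_{t+1})\}.\end{aligned}$$

The first sum, stopped when $u_t$ leaves $\mathcal V_a$, is a martingale with increments at most $n$. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, it is almost surely $O(n(T\log T)^{1/2})$. The map $\theta\mapsto P_\theta\phi_\theta$ is $O(n^2)$-Lipschitz in the sup norm, so the second sum telescopes to $O(n+n^2\Gamma_T)$.

By (A.10), the numerator of (7) is at most $e^{a+\omega}T^{1/2+o(1)}$ in absolute value. The denominator is at least $T\exp(-\omega-e^a)$. Since $\omega=o(\log T)$, the theorem follows. ∎
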